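# Min-Max Optimization over Many Black Boxes: Optimal Query Complexity and Applications to Ensemble Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of the one-sided black-box min-max problem behind ensemble attacks. The task is to find an $\epsilon$-stationary point of the worst of $n$ smooth nonconvex losses in $d$ variables, where a query returns the value of one loss at one point. Finite-difference methods take $O(nd\,\epsilon^{-2})$ queries. We show that the optimal number is $\Theta(nd+n^{2/3}d\,\epsilon^{-2})$. More generally, we find the complexity up to absolute constants for every equal-sized grouping of the losses and every strength of the quadratic regularizer on the maximizing player. It has four regimes and involves no gradient bound. The upper bounds hold for $d\ge n$. The lower bounds hold for $d\gtrsim(n+\epsilon^{-2})\log d$, against all randomized algorithms that receive exact function values.

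## 1. Introduction

Liu et al. (2020) studied zeroth-order (ZO) min-max optimization and singled out its *one-sided* form, in which the objective is a black box only for the minimizing player. Their application is a universal adversarial perturbation, which must fool several models on many images. The maximizing player weights the resulting losses, and each forward pass reveals a single loss value.

Their method, ZO-Min-Max, has a guarantee of order $\epsilon^{-2}$ iterations with $d\epsilon^{-2}$ random directions each. With all $n$ losses evaluated, this is $nd\,\epsilon^{-4}$ queries, and the constants blow up as the regularizer vanishes. Their experiments compare the worst-case attack with an attack on the average loss. Two basic questions remain. *How many queries does the worst-case problem require? Is it more expensive than the average?*

The average of $n$ losses can be handled with $O(\sqrt n\,d)$ queries per descent step. For the maximum, any loss may become decisive at any time, so one might expect that all $n$ gradients must be kept current, at $nd$ queries per step. The answer lies strictly between the two.

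**Contribution.**

**(i)** We give a framework, ZO-Table, that uses $O(n^{2/3}d)$ amortized queries per descent step, even without strong concavity.

**(ii)** We show how averaging within groups and regularization lower this cost to $O(\sqrt n\,d)$ (Theorem 1).

**(iii)** We prove a matching lower bound in every regime, with no logarithmic gap (Theorem 2).

**(iv)** We deduce that the worst case over $n$ black boxes costs $\Theta(n^{1/6})$ times as much per step as their average.

## 2. Related Work

**First-order min-max optimization.** Li et al. (2021) proved lower bounds for nonconvex–strongly-concave problems. Finite-sum versions were recently characterized by Zhou (2026) and, for concave inner problems, by Wu et al. (2026). These results count gradient calls and assume joint smoothness in both variables, which in our problem would require a gradient bound. Carmon et al. (2021) treat the maximum of convex losses. For the average of smooth nonconvex losses, Peng et al. (2026) proved the lower bound $\Omega(n+\sqrt n\,\epsilon^{-2})$.

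**Gradient-free min-max optimization.** Wang et al. (2023) obtained $O(d\epsilon^{-2})$ evaluations of the full objective, up to condition-number factors. For composite problems, including finite minimax, Davar and Grapiglia (2024) obtained $O(d\epsilon^{-2})$ evaluations of the whole loss vector. The stationarity measures differ slightly, but both bounds amount to $O(nd\,\epsilon^{-2})$ single-loss queries. This is the best earlier bound we know for the maximum without a gradient bound. For averages, $O(nd+\sqrt n\,d\,\epsilon^{-2})$ is known (Fang et al., 2018; Ji et al., 2019), and Menickelly and Wild (2024) refresh random subsets of component models. The closest lower bound is $\Omega(d\epsilon^{-2})$ for a single function, due to Xia and Yuan (2026). It is the case $n=1$ of Theorem 2, under essentially the same dimension condition.

**Borrowed techniques.** We use the composite trust-region step of Fletcher (1982), recursive estimation (Fang et al., 2018), and variance reduction of Jacobians (Zhang and Xiao, 2022). Our inner loop samples rows by their dual weights (Clarkson et al., 2012; Carmon et al., 2019) in a correction step like that of Tseng (2000). The lower bound builds on the hidden chains of Carmon et al. (2020). Xia and Yuan (2026) also separate a chain from a space in which directions must be estimated. Wu et al. (2026) also use clock variables and hide a direction in a sum of orthogonal vectors. Our construction adds a clock that rotates the maximizer's weight among blocks of losses.

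## 3. Problem Setup

Let $F_1,\dots,F_n:\mathbb R^d\to\mathbb R$ be losses, split into groups $G_1,\dots,G_m$ of size $s$, so that $n=ms$. For a closed convex set $\mathcal X$ and $\lambda\ge0$, consider

$$
\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\max_{p\ge0,\ \mathbf 1^\top p=1}\ \sum_{g=1}^m \frac{p_g}{s}\sum_{i\in G_g}F_i(x)-\lambda\|p-\mathbf 1/m\|^2. \tag{1}
$$

This is the ensemble problem of Liu et al. (2020), where a group is a model–class pair with $s$ images. The case $s=1,\lambda=0$ is $\max_iF_i$, and the case $m=1$ is the average.

A *query* is a pair $(i,x)\in[n]\times\mathbb R^d$ and returns the exact value $F_i(x)$. Everything in (1) except the losses is known. Explicit convex subproblems cost no queries and are solved exactly.

Put $w_i=p_g/s$ for $i\in G_g$, and let $\mathcal W$ be the set of probability vectors in $\mathbb R^n$ that are constant on groups. After dropping an additive constant,

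$$
\Phi(x)=h_{s\lambda}(F(x)),\qquad h_\nu(c):=\max_{w\in\mathcal W}\ \langle w,c\rangle-\nu\|w\|^2 .
$$

The function $h_\nu$ is convex and $1$-Lipschitz in $\ell_\infty$. Unmarked norms are Euclidean for vectors and spectral for matrices.

## 4. ZO-Table: A Framework for One-Sided Black-Box Min-Max Optimization

The method keeps an inaccurate table of all $n$ gradients and corrects it only where the maximizer puts weight. In this section the gradients are scaled to be $1$-Lipschitz.

**Gradient estimators.** Set $\mu=(nd)^{-2}$. Let $J(x)\in\mathbb R^{n\times d}$ be the Jacobian computed by forward coordinate differences with step $\mu$. One row $J_i(x)$ costs $d+1$ queries, and the whole matrix has Frobenius error at most $1/2$. Hence

$$
\|J_i(x)-J_i(x')\|\le\|x-x'\|+1,\qquad \|F(x+u)-F(x)-J(x)u\|_\infty\le1\quad(\|u\|\le1). \tag{2}
$$

We also use, with independent uniform $\sigma_j\in\{\pm1\}^d$,

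$$
\widehat\nabla F_i(x)=\frac1q\sum_{j=1}^q\frac{F_i(x+\mu\sigma_j)-F_i(x)}{\mu}\,\sigma_j. \tag{3}
$$

**Algorithmic framework.** Each iteration takes a step in
$$\mathcal U(x)=\{u:\|u\|\le1,\ x+u\in\mathcal X\}.$$
The table is recomputed every $R$ iterations. Appendix A gives two variants.

- The *sampling* variant leaves the table fixed between recomputations. It finds each step in $R^2$ rounds. A round evaluates all losses once and recomputes one row, drawn according to the maximizer's weights.
- The *tracking* variant updates the table cheaply by (3). Separately, it tracks the weighted gradient of the losses whose weights exceed $R^{-2}$.

**Why does $n^{2/3}$ appear?** A table that is $R$ steps old has row errors of size $R$. Averaging them down to size $1$ takes $R^2$ fresh rows. An iteration therefore costs $n/R+R^2$ gradients, which is smallest at $R\approx n^{1/3}$.

**Why is optimality difficult to prove?** An exact value can reveal arbitrarily many bits, and queries may be made anywhere. Moreover, a smooth loss needs distance $R$ to acquire a new gradient of size $R$, while the hard instance needs a new obstacle at every unit step. We let blocks of $R^2$ losses take turns: one block attains the maximum while the others replace their gradients.

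## 5. Query Complexity Analysis

**A1.** Each $F_i$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**A2.** The given point $x_0\in\mathcal X$ satisfies $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$.

Under A1, $\Phi+\frac L2\|\cdot\|^2$ is convex, although $\Phi$ may be nonsmooth. We use the standard Moreau measure (Davis and Drusvyatskiy, 2019). A point $x\in\mathcal X$ is *$\epsilon$-stationary* if $2L\|x-\hat x\|\le\epsilon$, where
$$\hat x=\arg\min_{x'\in\mathcal X}\ \Phi(x')+L\|x'-x\|^2.$$

Let $Q$ be the smallest query budget with which a randomized algorithm finds such a point with probability at least $2/3$ on every instance. Define

$$
T=\frac{L\Delta}{\epsilon^2},\qquad \Lambda=\frac{s\lambda L}{\epsilon^2},\qquad R_*=\min\Big\{\sqrt n,\ \max\big\{n^{1/3},\ \sqrt s,\ n^{1/4}\Lambda^{1/8}\big\}\Big\}.
$$

Replacing $\Phi(x)$ by $a\Phi(bx)$ maps $(L,\epsilon,\Delta,\lambda)$ to $(ab^2L,ab\epsilon,a\Delta,a\lambda)$ and preserves $T$ and $\Lambda$. We may therefore fix $L$ and $\epsilon$ at any convenient values.

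**Descent properties.** Let $L=1$, $d\ge n$ and $K=\lceil\Delta\rceil$. Write
$$D(x)=\Phi(x)-\min_{u\in\mathcal U(x)}\Phi(x+u).$$

**Lemma 1** (Descent by sampling). *Under A1–A2, for any integer $R\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\Phi(x_{t+1})\le\mathbb E\,[\Phi(x_t)-D(x_t)]+7.$$
*Its $K$ iterations use $O(nd+Kd(n/R+R^2))$ queries.*

**Proof:** See Appendix B.1. □

**Lemma 2** (Descent by tracking). *Let $\nu=\max\{s\lambda,s\}$, and let $R\ge1$ be an integer with $R^2\le\min\{n,\nu\}$. Under A1–A2, Algorithm 2 satisfies*
$$\mathbb E\,\Phi(x_{t+1})\le\mathbb E\,[\Phi(x_t)-D(x_t)/4]+O(1).$$
*Its $K$ iterations use $O(nd+Kd(n/R+R^3/\sqrt\nu))$ queries in expectation. The term $R^3/\sqrt\nu$ is absent if $R^2\le s$.*

**Proof:** See Appendix B.2. □

**Theorem 1.** *Under A1–A2, if $d\ge n$, then*
$$Q=O\Big(nd+\frac{nd}{R_*}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$

**Proof:** See Appendix B.3. □

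**A matching lower bound.** Call a real number $R$ *admissible* if $\max\{n^{1/3},\sqrt s\}\le R\le\sqrt n$, and either $R=\sqrt n$ or $s\lambda\le R^8/n^2$. Let $R$ be admissible, let $N\ge1$ be an integer, and let $d\ge C(n+N)\log(2d)$ for a large absolute constant $C$. Appendix C.1 constructs random losses and a random set $\mathcal Z\subset\mathbb R^d$ with the following properties, for $\mathcal X=\mathbb R^d$ and $x_0=0$.

**Lemma 3** (Location of stationary points). *There is an absolute constant $L_0\ge1$ such that, with probability at least $0.9$, A1 holds with $L=L_0$, A2 holds with $\Delta=O(N)$, and every $\frac1{64}$-stationary point lies in $\mathcal Z$.*

**Proof:** See Appendix C.2. □

**Lemma 4** (Cost of reaching them). *An algorithm whose output lies in $\mathcal Z$ with probability at least $0.6$ needs a budget of $\Omega(d\max\{R^2,\,nN/R\})$ queries.*

**Proof:** See Appendix C.3. □

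**Theorem 2.** *There is an absolute constant $C$ such that, for all $m,s\ge1$ and $\lambda\ge0$, if $T\ge C$ and $d\ge C(n+T)\log(2d)$, then*
$$Q=\Theta\Big(nd+\frac{nd}{R_*}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$
*The lower bound holds with $\mathcal X=\mathbb R^d$.*

**Proof:** See Appendix C.4. □

**Remark 1.** The coefficient of $dL\Delta/\epsilon^2$ has four regimes.

| Regime | Condition | $n/R_*$ |
|---|---|---|
| Worst case | $s\le n^{2/3}$ and $\Lambda\le n^{2/3}$ | $n^{2/3}$ |
| Large groups | $s\ge n^{2/3}$ and $\Lambda\le s^4/n^2$ | $m\sqrt s$ |
| Moderate regularization | $\max\{n^{2/3},s^4/n^2\}\le\Lambda\le n^2$ | $n^{3/4}\Lambda^{-1/8}$ |
| Strong regularization | $\Lambda\ge n^2$ | $\sqrt n$ |

**Remark 2.** Strong concavity is not needed for the rate $\epsilon^{-2}$. As $\lambda$ ranges from $0$ to $\infty$, the complexity changes by a factor of at most $O(n^{1/6})$.

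## 6. Applications

### 6.1 Ensemble attacks

Take $m$ model–class pairs with $s$ images each, and $\lambda=0$. The optimal cost per descent step is $\Theta(d\min\{(ms)^{2/3},m\sqrt s\})$ forward passes, while for the average loss it is $\Theta(d\sqrt{ms})$. The worst-case attack is therefore more expensive by the factor $\Theta(\min\{(ms)^{1/6},\sqrt m\})$. Regularization removes this factor once $\lambda\ge m^2s\,\epsilon^2/L$. Like the theory of Liu et al. (2020), these statements concern smooth attack losses.

### 6.2 Other weight sets and black-box constraints

The proof of Lemma 1 applies unchanged to any compact convex set of probability vectors and any continuous convex penalty on the weights. Thus $O(nd+n^{2/3}dT)$ queries also suffice for CVaR and divergence-based robust objectives when $d\ge n$. The bound also covers the exact penalty $f+\rho\max\{0,c_1,\dots,c_n\}$ of a program with $n$ black-box constraints. This function is a maximum of $n+1$ smooth losses, each costing at most two evaluations.

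## 7. Conclusion

We have determined the high-dimensional query complexity of problem (1) up to absolute constants. The worst of $n$ black boxes is polynomially cheaper to optimize than finite differences suggest, and polynomially more expensive than their average. The case $n\gg d$, noisy values, and the effect of a small gradient bound are not settled here.

## References

- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Carmon, Y., Jin, Y., Sidford, A., and Tian, K. Variance reduction for matrix games. *NeurIPS*, 2019.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *J. ACM*, 2012.
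- Davar, D. and Grapiglia, G. TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization. arXiv:2410.09165, 2024.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Fletcher, R. A model algorithm for composite nondifferentiable optimization problems. *Math. Program. Study*, 1982.
- Ji, K., Wang, Z., Zhou, Y., and Liang, Y. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
- Li, H., Tian, Y., Zhang, J., and Jadbabaie, A. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. arXiv:2104.08708, 2021.
- Liu, S., Lu, S., Chen, X., Feng, Y., Xu, K., Al-Dujaili, A., Hong, M., and O'Reilly, U.-M. Min-max optimization without gradients: Convergence and applications to black-box evasion and poisoning attacks. *ICML*, 2020. arXiv:1909.13806.
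- Menickelly, M. and Wild, S. Stochastic average model methods. *Comput. Optim. Appl.*, 2024.
- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Rockafellar, R. T. and Wets, R. *Variational Analysis*. Springer, 1998.
- Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, Z., Balasubramanian, K., Ma, S., and Razaviyayn, M. Zeroth-order algorithms for nonconvex–strongly-concave minimax problems with improved complexities. *J. Global Optim.*, 2023.
- Wu, W., Zhang, H., Chen, Q., Zhang, C., Zheng, C., Fang, C., Li, H., and Lin, Z. Matching randomized bounds for finite-sum nonconvex-concave optimization. arXiv:2610.16991, 2026.
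- Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Zhang, J. and Xiao, L. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.
- Zhou, Q. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.

# Appendix

## A. The ZO-Table Algorithms

Both variants run for $t=0,\dots,K-1$ and return a uniformly random one of $x_0,\dots,x_{K-1}$. Write $\mathcal U=\mathcal U(x_t)$.

**Algorithm 1 (sampling), iteration $t$.**

1. If $R$ divides $t$, set $A=J(x_t)$.
2. Set $v_1=0$. For $k=1,\dots,R^2$:
   - Query $c_k=F(x_t+v_k)$.
   - Find a saddle point $(u_k,w_k)\in\mathcal U\times\mathcal W$ of
   $$\langle w,c_k+A(u-v_k)\rangle-s\lambda\|w\|^2+\tfrac{R^2}2\|u-v_k\|^2.$$
   - Draw $i\sim w_k$ and set $v_{k+1}=\mathrm{proj}_{\mathcal U}\big(u_k-R^{-2}(J_i(x_t)-A_i)\big)$.
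3. Set $x_{t+1}=x_t+R^{-2}\sum_ku_k$.

**Algorithm 2 (tracking), iteration $t$.** Here $\nu=\max\{s\lambda,s\}$ and $q=\lceil d/R\rceil$.

1. Query $F(x_t)$. Let $w_t$ be the maximizer in $h_\nu(F(x_t))$.
2. If $R$ divides $t$, set $A_t=J(x_t)$. Otherwise form $A_t$ by adding $\widehat\nabla F_i(x_t)-\widehat\nabla F_i(x_{t-1})$ to row $i$ of $A_{t-1}$, for each $i$. The two estimates share their directions, which are fresh for each $(i,t)$.
3. If $R$ divides $t$ or $\|w_t-\bar w\|>1/R$, *restart*: set $\bar w=w_t$, let $w^H$ be $\bar w$ with all entries at most $R^{-2}$ set to zero, and compute $g_t=J(x_t)^\top w^H$. Otherwise draw $i_1,\dots,i_R\sim w^H/\|w^H\|_1$ independently and set
$$g_t=g_{t-1}+\frac{\|w^H\|_1}{R}\sum_{j=1}^R\big(J_{i_j}(x_t)-J_{i_j}(x_{t-1})\big).$$
If $w^H=0$, simply set $g_t=0$.
4. Set $e_t=g_t-A_t^\top w^H$. Let $u_t$ minimize $h_\nu(F(x_t)+A_tu)+\langle e_t,u\rangle$ over $\mathcal U$, and set $x_{t+1}=x_t+u_t$.

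## B. Detailed Analysis of the Upper Bound

### B.1 Proof of Lemma 1

Condition on the history before iteration $t$, and put $E=J(x_t)-A$. By (2), every row of $E$ has norm at most $R$. The convex function
$$\Psi(u)=h_{s\lambda}(F(x_t)+J(x_t)u)$$
is within $1$ of $\Phi(x_t+u)$ on $\mathcal U$.

Let $l_k(u)=\langle w_k,c_k+A(u-v_k)\rangle-s\lambda\|w_k\|^2$. Put $g_k=E^\top w_k$ and $r_k=\|u_k-v_k\|$. Fix $u\in\mathcal U$. By (2), and because $w_k$ is a best response to $u_k$,
$$\Psi(u)\ge l_k(u)+\langle g_k,u-v_k\rangle-1,\qquad \Psi(u_k)\le l_k(u_k)+Rr_k+1.$$
Since $\|g_k\|\le R$, it follows that
$$\Psi(u_k)-\Psi(u)\le l_k(u_k)-l_k(u)+\langle g_k,u_k-u\rangle+2Rr_k+2.$$

Optimality of $u_k$ gives
$$l_k(u_k)-l_k(u)\le\tfrac{R^2}2\big(\|v_k-u\|^2-\|u_k-u\|^2-r_k^2\big).$$
The sampled row has mean $g_k$ and norm at most $R$, and projection is nonexpansive. With $\mathbb E_k$ the expectation over that sample,
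$$\langle g_k,u_k-u\rangle\le\tfrac{R^2}2\big(\|u_k-u\|^2-\mathbb E_k\|v_{k+1}-u\|^2\big)+\tfrac12 .$$
As $2Rr_k-R^2r_k^2/2\le2$, these combine to
$$\Psi(u_k)-\Psi(u)\le\tfrac{R^2}2\big(\|v_k-u\|^2-\mathbb E_k\|v_{k+1}-u\|^2\big)+\tfrac92 .$$

Averaging over the $R^2$ rounds and using convexity gives $\mathbb E\Psi(x_{t+1}-x_t)\le\Psi(u)+5$. Passing from $\Psi$ to $\Phi$ costs $2$ more, which proves the descent bound. The number of queries is at most $n(d+1)\lceil K/R\rceil+KR^2(n+d+1)$. □

### B.2 Proof of Lemma 2

Write $h=h_\nu$, $J_t=J(x_t)$ and $E_t=J_t-A_t$.

**Step 1: the table error satisfies $\mathbb E\|E_t\|^2=O(R^2)$.** Consider an update of row $i$. Let $\delta$ be the change in $\nabla F_i$ between the two iterates. It has norm at most $1$ and is determined before the directions are drawn. The update equals $\frac1q\sum_j\langle\delta,\sigma_j\rangle\sigma_j$, up to an error of norm $\mu d^{3/2}\le n^{-1/2}$. Hence $\|E_t\|\le\|Z\|+R$, where row $i$ of $Z$ is the sum of
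$$\frac1q\sum_j\big(\langle\delta,\sigma_j\rangle\sigma_j-\delta\big)$$
over the fewer than $R$ updates since the last recomputation.

For a unit vector $b$, the variable $X=\langle\delta,\sigma\rangle\langle b,\sigma\rangle-\langle\delta,b\rangle$ is a centered product of sub-Gaussian variables. Thus $\mathbb Ee^{rX}\le e^{Cr^2}$ for $|r|\le c$, with absolute constants $c,C$ (Vershynin, 2018, §2.7). Successive conditioning gives, for unit vectors $a\in\mathbb R^n$ and $b\in\mathbb R^d$,
$$\mathbb E\exp(cq\,a^\top Zb)\le\exp(Cc^2qR).$$
The norm $\|Z\|$ is at most twice the maximum of $a^\top Zb$ over a fixed set of at most $9^{n+d}$ such pairs (ibid., §4.4). Since $n\le d\le qR$,
$$\Pr(\|Z\|>2r)\le\exp\big(q(C'R-cr)\big).$$
Integrating this tail proves the claim.

**Step 2: the corrected error.** Define
$$\xi_t=\|E_t\|^2/\nu+\|E_t^\top w_t-e_t\|.$$
We have
$$E_t^\top w_t-e_t=E_t^\top(w_t-w^H)+(J_t^\top w^H-g_t).$$
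The entries of $\bar w-w^H$ lie in $[0,R^{-2}]$ and sum to at most $1$. So $\|\bar w-w^H\|\le1/R$, and $\|w_t-w^H\|\le2/R$.

The vector $J_t^\top w^H-g_t$ vanishes at restarts. At other iterations it changes by a martingale difference whose second moment is at most $4/R$, by (2). Its norm is at most twice the largest norm of a partial sum of these differences since the last multiple of $R$. Doob's inequality bounds its second moment by $64$. Together with Step 1 and $\nu\ge R^2$, this gives $\mathbb E\xi_t=O(1)$.

**Step 3: comparing two models.** Let $w=\nabla h(c)$ and $w'=\nabla h(c')$ be the maximizers at $c$ and $c'$. Strong concavity gives
$$h(c')\ge h(c)+\langle w,c'-c\rangle+\nu\|w'-w\|^2. \tag{4}$$
Using (4) also with $c$ and $c'$ exchanged, we get
$$h(c')\le h(c)+\langle w,c'-c\rangle+\frac{\|c'-c\|^2}{4\nu},\qquad 2\nu\|w'-w\|^2\le\langle w'-w,c'-c\rangle. \tag{5}$$

Now fix $c=F(x_t)$, and put
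$$M_{A,e}(u)=h(c+Au)-h(c)+\langle e,u\rangle.$$
Let $u$ minimize this over $\mathcal U$, with value $-P_{A,e}$, and let $w'=\nabla h(c+Au)$. Since $0\in\mathcal U$, optimality gives $\langle A^\top w'+e,u\rangle\le0$. Then (4), expanded at $c+Au$, yields
$$\nu\|w'-w_t\|^2\le P_{A,e}. \tag{6}$$
For any other pair $(A+E,e')$, inequalities (5) and (6) give
$$
\begin{aligned}
M_{A+E,e'}(u)&\le-P_{A,e}+\|w'-w_t\|\,\|E\|+\frac{\|E\|^2}{4\nu}+\|E^\top w_t+e'-e\|\\
&\le-\tfrac12P_{A,e}+\frac{\|E\|^2}{\nu}+\|E^\top w_t+e'-e\|.
\end{aligned}
$$
Apply this in both directions to $(A_t,e_t)$ and $(J_t,0)$. With $P_t=P_{A_t,e_t}$,
$$M_{J_t,0}(u_t)\le-\tfrac12P_t+\xi_t,\qquad P_t\ge\tfrac12P_{J_t,0}-\xi_t .$$

**Step 4: descent.** On $\mathcal W$ we have $\|w\|^2\le1/s$, so $0\le h_{s\lambda}-h\le1$. By (2), $M_{J_t,0}(u)$ is within $2$ of $\Phi(x_t+u)-\Phi(x_t)$ on $\mathcal U$. Therefore
$$\Phi(x_{t+1})-\Phi(x_t)\le-\tfrac12P_t+\xi_t+2\le-\tfrac14D(x_t)+\tfrac32\xi_t+\tfrac52. \tag{7}$$
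Taking expectations proves the descent bound.

**Step 5: queries.** Summing the first inequality in (7) gives $\sum_t\mathbb EP_t=O(K)$. Let $w'=\nabla h(F(x_t)+A_tu_t)$. By (2) and (5),
$$2\nu\|w_{t+1}-w'\|^2\le\|w_{t+1}-w'\|\,\|E_t\|+2.$$
With (6), this gives $\nu\|w_{t+1}-w_t\|^2\le2P_t+\xi_t+4$. By Cauchy–Schwarz, the path of the weights has expected length $O(K/\sqrt\nu)$.

Each restart away from a multiple of $R$ uses up length $1/R$ of this path. So the expected number of restarts is at most $\lceil K/R\rceil+O(KR/\sqrt\nu)$. A restart costs at most $R^2(d+1)$ queries. It costs nothing if $R^2\le s$, because then $w^H=0$.

All other operations cost $O(nd\lceil K/R\rceil+K(nq+Rd))$. Since $R^2\le n\le d$, the stated count follows. □

### B.3 Proof of Theorem 1

Rescale so that $L=1$ and $\epsilon=\epsilon_0\ge2$, an absolute constant chosen below. Then $K=O(1+T)$ and $s\lambda\ge\Lambda$. Set $R=\lfloor R_*\rfloor$.

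- If $R_*=n^{1/3}$, use Algorithm 1.
- If $R_*=\sqrt s$, use Algorithm 2. Here $R^2\le s\le\nu$.
- Otherwise $n^{1/3}<R_*\le n^{1/4}\Lambda^{1/8}$, so $\Lambda\ge n^{2/3}$. Then $R^2\le\Lambda\le\nu$ and $R^3/\sqrt\nu\le n/R$. Use Algorithm 2.

In each case the expected cost is $O(nd+ndT/R_*)$. Summing the descent bound shows that the output $x$ satisfies $\mathbb ED(x)\le C$, where $C$ does not depend on $\epsilon_0$.

Suppose $x$ is not $\epsilon_0$-stationary. Then $r=\|\hat x-x\|>\epsilon_0/2\ge1$, and $\Phi(\hat x)+r^2\le\Phi(x)$. For $u=(\hat x-x)/r\in\mathcal U(x)$, convexity of $\Phi+\frac12\|\cdot-x\|^2$ gives
$$\Phi(x+u)\le\big(1-\tfrac1r\big)\Phi(x)+\tfrac1r\big(\Phi(\hat x)+\tfrac{r^2}2\big)\le\Phi(x)-\tfrac r2 .$$
Thus $D(x)>\epsilon_0/4$. For $\epsilon_0\ge24C$, this has probability at most $1/6$. Aborting at six times the bound on the expected cost adds at most $1/6$ to the failure probability. □

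## C. Detailed Analysis of the Lower Bound

Apart from the problem data, notation in this appendix is local.

### C.1 The hard instance

Write $x=(\tau,y,z_1,\dots,z_N)\in\mathbb R\times\mathbb R^{d_y}\times(\mathbb R^k)^N$, where $k=\lceil40\log(2d)\rceil$ and $d_y=d-1-Nk\ge d/2$. The *clock* $\tau$ advances only past open *locks* $z_j$. A lock shows its key only when a neighbouring lock is open and $y$ solves a nearby *puzzle*.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\pi(r)=\theta(r+1)-\theta(r),\qquad \omega(r)=\theta(2-|r|).$$
Then $\pi\ge0$ vanishes outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\pi(r-j)=1$. The function $\omega$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

The absolute constants $\beta,\kappa,\Gamma\ge1$ and $\eta,\zeta\in(0,1)$ are chosen in C.2. Within C.2, constants written $C,C_0,C_1$ do not depend on them, while $O(\cdot)$ may.

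**Blocks.** Let $\nu=s\lambda$, $M=\lfloor n/R^2\rfloor\in[1,m]$ and $\ell=R^3/n$. Split the groups as evenly as possible into $M$ blocks. Let $B_t\subset[n]$, $t\in\mathbb Z$, list the blocks with period $M$, and put $S_t=|B_t|$. Admissibility gives
$$R^2/2\le S_t\le4R^2,\qquad \ell\ge1,\qquad M\ell\ge R/2,\qquad \nu\le R^2\ell^2\ \text{ if }M\ge2. \tag{8}$$

**Steering the maximizer.** Define
$$w^*(\tau)=\sum_t\pi(\tau/\ell-t)\frac{\mathbf 1_{B_t}}{S_t}\in\mathcal W,\qquad b_i(\tau)=\prod_{t:\,i\in B_t}\big(1-\omega(\tau/\ell-t)\big),$$
$$c_i(\tau)=2\nu w_i^*(\tau)-\nu\|w^*(\tau)\|^2-\beta b_i(\tau).$$
Then $\langle w^*,b\rangle=0$, and for $w\in\mathcal W$,
$$\langle w,c\rangle-\nu\|w\|^2=-\nu\|w-w^*\|^2-\beta\langle w,b\rangle. \tag{9}$$
If $M=1$, then $w^*$ is constant.

**Puzzles.** For $t\in\mathcal T=\{-1,\dots,N+2\}$ and $i\in B_t$, draw independent vectors $v_{i,t}\sim\mathcal N(0,(S_t/d_y)I)$. Set $v_{i,t}=0$ for $t\notin\mathcal T$. The solution of puzzle $t$ is $a_t=S_t^{-1}\sum_{i\in B_t}v_{i,t}$. Define
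$$V_i(\tau)=\sum_{t:\,i\in B_t}\omega\Big(\frac{\tau/\ell-t}{2M}\Big)v_{i,t},\qquad Y(y)=\omega\Big(\frac{\|y\|}{\kappa R}\Big)y,$$
$$H_t(y)=\theta\Big(\frac{\langle a_t,y\rangle}\eta-\|y\|^2-1\Big),\qquad H(\tau,y)=\sum_t\omega\Big(\frac{\tau/\ell-t}{2}\Big)H_t(y).$$
At any $\tau$, each of these two sums has at most $8$ nonzero coefficients.

**Locks.** Draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb R^k$, the keys. Put
$$\rho_j=\|z_j-u_j\|^2,\qquad\psi_j=\theta(2-8\rho_j),\qquad\phi_j=\theta(2-4\rho_j).$$
Set $\psi_j=\phi_j=1$ for $j\le0$, and $\psi_j=\phi_j=0$ for $j>N$. Note that $\psi_j>0$ implies $\phi_j=1$. For $j\in[N]$, let
$$\sigma_j=(\phi_{j-1}+\phi_{j+1})\,\omega(\tau-j)\,H(\tau,y).$$

**Losses.** Finally, set $\mathcal Z=\{x:\rho_N<1/2\}$ and
$$F_0(x)=\Gamma\int_0^\tau\Big(1-2\sum_{j\in\mathbb Z}\psi_j\,\pi(r-j)\Big)dr+\frac{\|y\|^2}2+\sum_{j=1}^N\Big(\frac{\|z_j\|^2}2-200\,\sigma_je^{-\rho_j}\Big),$$
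$$F_i(x)=F_0(x)+c_i(\tau)-\langle V_i(\tau),Y(y)\rangle\qquad(i\in[n]).$$

### C.2 Proof of Lemma 3

We work on the event that, for all $t,t'\in\mathcal T$ and $i\in B_{t'}$,
$$\|v_{i,t'}\|\le3R,\qquad|\langle v_{i,t'},a_t\rangle-\mathbf 1[t=t']|\le\zeta. \tag{10}$$
Each inner product has mean $\mathbf 1[t=t']$. It is a sum of $d_y$ independent terms of sub-exponential norm $O(\sqrt n/d_y)$. By Bernstein's inequality, which also applies to the squared norms, each condition fails with probability at most $2\exp(-\zeta^2d_y/(Cn))$. The dimension assumption and a union bound give (10) with probability at least $0.9$.

Averaging (10) gives $|\langle a_{t'},a_t\rangle-\mathbf 1[t=t']|\le\zeta$ on $\mathcal T$, so $\|a_t\|\le2$. Write $V_w=\sum_iw_iV_i(\tau)$. The average of $V_i$ over a block combines at most $8$ vectors $a_t$ with coefficients in $[0,1]$. Hence $\|V_{w^*}\|\le16$.

**Smoothness.** By (8) and (10),
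$$\|V_i\|\le24R,\qquad\|V_i'\|\le C,\qquad\|V_i''\|\le C/R.$$
Also $\|Y\|\le2\kappa R$, $\|DY\|\le C$ and $\|D^2Y\|\le C/R$. So $\langle V_i,Y\rangle$ has Hessian $O(1)$.

For $r\le2$, the $r$-th derivative of $w^*$ has norm at most $C/(R\ell^r)$ and entries at most $C/(R^2\ell^r)$ in absolute value. Hence $c_i''=O(1)$, by (8) if $M\ge2$ and by constancy of $w^*$ if $M=1$.

Each $H_t$ is supported in $\|y\|\le2/\eta$, so its first two derivatives are $O(1)$. Near any $\tau$, only $O(1)$ of the $\sigma_j$ are nonzero. The integral term of $F_0$ is a function of $\tau$ with bounded second derivative, minus $2\Gamma\sum_{j=1}^N\psi_j\Pi_j(\tau)$, where
$$\Pi_j(\tau)=\int_0^\tau\pi(r-j)\,dr\in[0,1].$$
The Hessian of this sum is block diagonal with bounded blocks, apart from $O(1)$ bounded terms involving $\tau$. Thus A1 holds with an absolute constant $L_0$.

**Initial gap.** By (9),
$$\Phi(x)=F_0(x)+\max_{w\in\mathcal W}\big\{-\nu\|w-w^*\|^2-\beta\langle w,b\rangle-\langle V_w,Y(y)\rangle\big\}. \tag{11}$$
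So $\Phi(0)\le0$, and taking $w=w^*$ gives $\Phi\ge F_0-16\|y\|$. The integrand in $F_0$ lies in $[-1,1]$. It equals $-1$ for $r\le0$ and $+1$ for $r\ge N+1$. Also $\sum_j\sigma_j\le64$. Hence $\Phi\ge-\Gamma(N+1)-C$.

**Stationary points.** The chain rule for a finite convex function composed with a $C^1$ map (Rockafellar and Wets, 1998, Theorem 10.6) gives
$$\partial\Phi(x)=\Big\{\sum_iw_i\nabla F_i(x):\ w\text{ is a maximizer in (11)}\Big\}.$$
So a $\frac1{64}$-stationary point lies within $\frac1{128}$ of a point $x$ that has a maximizer $w$ with
$$\Big\|\sum_iw_i\nabla F_i(x)\Big\|\le\tfrac1{64}. \tag{12}$$
It suffices to show that (12) forces $\rho_N<1/4$.

*Step 1: $y$ is bounded and $w$ follows the clock.* The $y$-component of (12) reads
$$\Big\|(1+2\gamma)y-\sum_t\frac{\gamma_t}\eta a_t-DY(y)^\top V_w\Big\|\le\tfrac1{64}. \tag{13}$$
Here $\gamma_t\ge0$ is the coefficient of $-H_t$ in $F_0$, multiplied by $\theta'$ at the argument of $H_t$. We have $\gamma:=\sum_t\gamma_t\le C_0$, and $\gamma_t>0$ only if $\langle a_t,y\rangle/\eta<\|y\|^2+2$.

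By (13), $\|y\|\le2C_0/\eta+CR+1$. Choose $\kappa$, depending on $\eta$, so that this is less than $\kappa R$. Then $Y(y)=y$ and $DY(y)=I$. Pairing (13) with $y$ gives
$$\langle V_w,y\rangle\ge\|y\|^2-\|y\|-2C_0.$$
Comparing $w$ with $w^*$ in (11) gives
$$\nu\|w-w^*\|^2+\beta\langle w,b\rangle+\langle V_w,y\rangle\le16\|y\|.$$
Together these imply
$$\nu\|w-w^*\|^2+\beta\langle w,b\rangle+\|y\|^2\le C_1. \tag{14}$$
Set $\beta=2C_1$, so that $\langle w,b\rangle\le1/2$.

*Step 2: the clock stands at a frontier.* The $\tau$-component in (12) is $\Gamma(1-2\sum_j\psi_j\pi(\tau-j))$ plus
$$2\nu\langle w-w^*,(w^*)'\rangle-\beta\langle w,b'\rangle-\sum_iw_i\langle V_i',y\rangle-200\sum_je^{-\rho_j}\partial_\tau\sigma_j .$$
The first term is zero if $M=1$. Otherwise its absolute value is at most $2\sqrt{C_1\nu}\cdot C/(R\ell)$, which is bounded by (8). By (14), the whole expression has absolute value at most $C\beta$. Set $\Gamma=C\beta+1$.

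Then (12) forces $\sum_j\psi_j\pi(\tau-j)\notin\{0,1\}$. With $j_0=\lfloor\tau\rfloor$, the numbers $\psi_{j_0}$ and $\psi_{j_0+1}$ are therefore neither both $0$ nor both $1$. In particular, $0\le j_0\le N$.

*Step 3: $H(\tau,y)\ge1$.* Let $\mathcal I=\{t:|\tau/\ell-t|<2\}$. This set has at most $4$ elements and lies in $\mathcal T$ by Step 2. Put $a=\sum_{t\in\mathcal I}a_t$, so $\|a\|\le8$.

If $i\in B_t$ for some $t\in\mathcal I$, then $\langle V_i,a\rangle\ge1-32\zeta$ by (10). Every other $i$ has $\langle V_i,a\rangle\ge-32\zeta$ and $b_i=1$, so these indices carry total weight at most $1/2$. Also $\langle a_t,a\rangle\ge-4\zeta$ for all $t$. Pairing (13) with $a$ gives
$$(1+2\gamma)\langle a,y\rangle\ge\tfrac12-32\zeta-4\zeta C_0/\eta-\tfrac18\ge\tfrac14,$$
where $\zeta$ is chosen small in terms of $\eta$. So some $t\in\mathcal I$ has $\langle a_t,y\rangle\ge1/(16(1+2C_0))$. Set
$$\eta=\frac1{16(1+2C_0)(C_1+2)}.$$
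Then $H_t(y)=1$ by (14), and hence $H\ge1$. The choices are not circular, because $\beta$ and $\eta$ depend only on $C_0$ and $C_1$.

*Step 4: the frontier is the last lock.* For $j\in[N]$, the function $F_0-\|z_j\|^2/2$ depends on $z_j$ only through $\rho_j$, and each of its terms is nondecreasing in $\rho_j$. So the $z_j$-component in (12) is
$$z_j+\alpha_j(z_j-u_j),\qquad\text{with }\alpha_j\ge400\,\sigma_je^{-\rho_j}.$$
It follows that $\rho_j\le4/(1+\alpha_j)^2\le4$. If $\sigma_j\ge1$, then $\alpha_j\ge400e^{-4}>7$, so $\rho_j<1/8$ and $\psi_j=\phi_j=1$.

Suppose $j_0<N$. By Step 2, one of the indices $j_0,j_0+1$ has $\psi>0$, and hence $\phi=1$. The other index is either $0$ or, by Step 3, has $\sigma\ge1$. In both cases it has $\psi=\phi=1$. Exchanging the two indices gives $\psi_{j_0}=\psi_{j_0+1}=1$, which contradicts Step 2.

So $j_0=N$. Since $\psi_{N+1}=0$, Step 2 gives $\psi_N>0$, and therefore $\rho_N<1/4$. □

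### C.3 Proof of Lemma 4

Here we do not condition on (10). Count the output as one more query, and let $Q'$ be the resulting budget. We may assume $Q'\le d^3$, since otherwise there is nothing to prove. The estimates below hold for each fixed random seed of the algorithm, and hence on average.

**A simulator.** On query $(i,x)$, the simulator does the following.

1. It reveals $\langle v_{i,t},y\rangle$ for the at most $8$ puzzles that occur in $V_i(\tau)$.
2. For each unsolved $t\in\mathcal T$, it computes $\hat a_t=S_t^{-1}\sum_{i'\in B_t}P_{i',t}v_{i',t}$, where $P_{i',t}$ projects onto the span of the directions along which $v_{i',t}$ has been measured. If $\|\hat a_t\|>\eta$, it declares $t$ *solved*, freezes $\hat a_t$, and reveals all vectors of that puzzle.
3. While the first unreleased lock $j$ satisfies $|j/\ell-t|<6$ for some solved $t$, it *releases* $j$ and reveals $u_j$.
4. It answers with the formula for $F_i(x)$, replacing $H_t$ by $0$ for unsolved puzzles, and $\psi_j,\phi_j$ by $0$ for unreleased locks $j\in[N]$.

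The answer depends only on revealed data. Indeed, $Y(y)$ is a known multiple of $y$, so step 1 determines $\langle V_i,Y\rangle$. An unreleased key $u_j$ could enter only through $\sigma_je^{-\rho_j}$. If the modified $\sigma_j$ were nonzero, then $j$ would be the first unreleased lock, $|\tau-j|<2$, and $|\tau/\ell-t|<4$ for some solved $t$. Step 3 would then have released $j$.

**The simulator is almost always correct.** Condition on the data revealed through step 3 of a query. The unreleased keys are still uniform. The vectors of unsolved puzzles have been seen only through linear measurements, each chosen from earlier data. By induction, their components orthogonal to the measured directions keep their independent centered Gaussian laws. So for unsolved $t$, the vector $a_t-\hat a_t$ is centered Gaussian with covariance at most $I/d_y$.

Call a query *bad* if an unsolved puzzle has $H_t(y)\ne0$, or an unreleased lock has $\rho_j<1/2$.

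- The first case requires $\langle a_t,y\rangle>\eta(1+\|y\|^2)\ge2\eta\|y\|$. Then $\langle a_t-\hat a_t,y\rangle>\eta\|y\|$, which has probability at most $e^{-\eta^2d_y/2}$.
- The second case requires $\langle u_j,z_j\rangle>\|z_j\|/\sqrt2$. For a unit vector $e$, the spherical cap $\{u:\langle u,e\rangle\ge r\}$ has measure at most $e^{-kr^2/2}$ (Ball, 1997, Lemma 2.2). So this has probability at most $e^{-k/4}$.

Thus some query is bad with probability at most
$$d^3(N+4)\big(e^{-\eta^2d_y/2}+e^{-k/4}\big)\le0.1.$$
If no query is bad, the simulated and true runs coincide, and an output in $\mathcal Z$ implies that lock $N$ was released. Hence all locks are released with probability at least $1/2$.

**Counting solved puzzles.** Each measurement of an unsolved puzzle adds to $\hat a_t$ a conditionally centered increment. Its second moment is at most $1/(S_td_y)\le2/(R^2d_y)$. There are at most $8Q'$ measurements, so orthogonality of martingale increments gives
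$$\eta^2\,\mathbb E[\#\text{solved}]\le\sum_t\mathbb E\|\hat a_t\|^2\le\frac{16Q'}{R^2d_y}.$$

One solved puzzle serves at most $12\ell+1\le13\ell$ locks. Releasing all locks therefore requires at least $\max\{1,N/(13\ell)\}$ solved puzzles. Consequently
$$Q'\ge\frac{\eta^2R^2d_y}{32}\max\Big\{1,\frac N{13\ell}\Big\}=\Omega\big(d\max\{R^2,\ nN/R\}\big).$$
Since $d$ exceeds a large constant, the same bound holds for $Q'-1$. □

### C.4 Proof of Theorem 2

Rescale so that $L=L_0$ and $\epsilon=1/64$. Then $s\lambda\le\Lambda$ and $\Delta=\Theta(T)$. For $T\ge C$, choose an integer $N=\Theta(T)$ with $1\le N\le T$, small enough that the gap in Lemma 3 is at most $\Delta$.

Both $R=\sqrt n$ and $R=R_*$ are admissible. Indeed, if $R_*<\sqrt n$, then $R_*^8/n^2\ge\Lambda\ge s\lambda$.

By Lemma 3, an algorithm that succeeds with probability $2/3$ on every instance outputs a point of $\mathcal Z$ with probability at least $0.9\cdot\frac23=0.6$. Lemma 4 with $R=\sqrt n$ gives $Q=\Omega(nd)$. With $R=R_*$ it gives $Q=\Omega(ndT/R_*)$. Theorem 1 supplies the matching upper bound. □
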